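# A short proof of the exactness theorem for the inf-convolution of quasiconvex risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main theorem of Mastrogiacomo and Rosazza Gianin (Math Financ Econ 9:149–167, 2015). For two monotone quasiconvex risk measures on $L^\infty$ that are continuous from above, that theorem relates exactness of the quasiconvex inf-convolution to weak Pareto optimality, to dual optimizers and to Greenberg-Pierskalla subdifferentials. Our proof rests on the additivity of strict level sets and on one application of the Hahn-Banach theorem. It also shows that the subdifferential formula, valid at an exact allocation where neither share is a local minimizer, does not need the weak* upper semi-continuity assumed in the original statement.

**Keywords** Risk measures · Quasiconvex · Pareto optimal · Inf-convolution · Level sets

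**JEL classification** D81 · G22

## 1 Introduction

The problem of dividing an aggregate risk efficiently between an insurer and a reinsurer goes back to Borch [3]. For convex cash-additive risk measures, the Pareto optimal allocations are those attaining the inf-convolution, and they can be recognized by a common subgradient. See Barrieu and El Karoui [1], Filipović and Kupper [7] and Jouini et al. [10].

Without cash-additivity, diversification is expressed by quasiconvexity (see Cerreia-Vioglio et al. [4], Drapeau and Kupper [6] and Frittelli and Maggis [8]). Mastrogiacomo and Rosazza Gianin [11] studied risk sharing in this setting by minimizing the larger of the two risks instead of their sum. Their main result, Theorem 7 of [11], concerns monotone quasiconvex risk measures on $L^\infty$ that are continuous from above. It shows that exact allocations are weakly Pareto optimal, characterizes them through dual optimizers and, under further hypotheses, computes the Greenberg-Pierskalla subdifferential of the convolution.

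The proof in [11] is the only one we know. Its dual part uses the representation theory of quasiconvex risk measures [4, 8, 13], two preliminary results on the convolution and its dual functional, and a distinction of cases. Its subdifferential part uses the calculus of Penot and Zălinescu [14] (Propositions 2.8 and 3.23, as quoted in [11]) and a comparison with the star subdifferential from Penot [12].

In this paper we prove the whole theorem, including the existence of the dual optimizers, without any of these results. After a translation, exactness means that the origin is not in the sum $C_1+C_2$ of two open convex sets, and each assertion follows in a few lines. The only substantial tool is the separation of a point from an open convex set. As a by-product, weak* upper semi-continuity can be removed from the subdifferential formula. Its other hypothesis, that neither share is a local minimizer, cannot be dropped.

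The ingredients are classical. The convolution appears in Rockafellar [15], and its description by sums of level sets is the subject of Seeger and Volle [17]. Separating a point from a sum of preferred sets is the method of Debreu [5], and deducing countable additivity of prices on $L^\infty$ from continuity of preferences goes back to Bewley [2]. The subdifferential formula originates in [14], and we claim no priority for the elementary limit argument by which we obtain it. Our contribution is the direct route to the theorem of [11] and the removal of one of its hypotheses.

The paper is structured as follows. Sect. 2 fixes notation and assumptions. Sect. 3 contains the only auxiliary result. The theorem is proved in Sect. 4, with two examples in Sect. 4.1 and a converse in Sect. 4.2. The Appendix states the separation theorem and comments on the choice of topology.

## 2 Preliminaries and assumptions

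Let $L^\infty=L^\infty(\Omega,\mathcal F,P)$ for a probability space $(\Omega,\mathcal F,P)$, and let $\mathcal M_1$ be the set of countably additive probability measures $Q\ll P$. We write $\overline{\mathbb R}=[-\infty,+\infty]$, $a\vee b=\max\{a,b\}$ and $\{f<c\}=\{Y\in L^\infty: f(Y)<c\}$. The following is in force throughout.

**Assumption $(A\pi)$.** For $i=1,2$, the functional $\pi_i:L^\infty\to\overline{\mathbb R}$ is

- *quasiconvex*: $\pi_i(\alpha Y+(1-\alpha)Z)\le\pi_i(Y)\vee\pi_i(Z)$ for $\alpha\in[0,1]$;
- *monotone*: $Y\le Z$ implies $\pi_i(Y)\le\pi_i(Z)$;
- *continuous from above*: $Y_n\searrow Y$ in $L^\infty$ (almost surely) implies $\pi_i(Y_n)\to\pi_i(Y)$.

The *quasiconvex inf-convolution* of $\pi_1$ and $\pi_2$ is

$$\pi^\nabla(X)=(\pi_1\nabla\pi_2)(X)\triangleq\inf\{\pi_1(\eta_1)\vee\pi_2(\eta_2):\ \eta_1+\eta_2=X\}.$$

To any $f:L^\infty\to\overline{\mathbb R}$ we attach the dual functional

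$$R_f(t,Q)\triangleq\inf\{f(Z):E_Q[Z]=t\},\qquad t\in\mathbb R,\ Q\in\mathcal M_1,$$

denoted by $R_1,R_2,R^\nabla$ for $f=\pi_1,\pi_2,\pi^\nabla$. Clearly $R_f(E_Q[Y],Q)\le f(Y)$. When equality holds, we call $Q$ a *dual optimizer* for $f$ at $Y$.

The subdifferential of Greenberg and Pierskalla [9] is

$$\partial^{GP}f(Y)\triangleq\{W\in L^1:\ E[W(Z-Y)]<0\ \text{ for all } Z\in\{f<f(Y)\}\}.$$

We use this formula whether or not $f(Y)$ is finite. Finally, $Y$ is a *local minimizer* of $f$ if $f\ge f(Y)$ on some $\sigma(L^\infty,L^1)$-neighborhood of $Y$. The norm topology and its dual could be used instead (see Remark 9).

## 3 Properties of strict level sets

An infimum is smaller than $c$ exactly when one of its terms is. Hence

$$\{\pi^\nabla<c\}=\{\pi_1<c\}+\{\pi_2<c\}\qquad\text{for all } c\in\overline{\mathbb R}.\tag{1}$$

The existence of dual optimizers is known (see [4]). We prove it by the usual separation argument, which by (1) treats the three functionals at once.

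**Proposition 1** *Let $f$ be one of $\pi_1,\pi_2,\pi^\nabla$. The strict level sets of $f$ are norm-open. For every $Y\in L^\infty$ there is $Q\in\mathcal M_1$ such that*

$$E_Q[Z]<E_Q[Y]\qquad\text{whenever } f(Z)<f(Y).\tag{2}$$

*In particular, $dQ/dP\in\partial^{GP}f(Y)$, and $Q$ is a dual optimizer for $f$ at $Y$.*

*Proof* By $(A\pi)$, a strict level set $C$ of $\pi_i$ is convex, and every $Z\in C$ satisfies:

(a) $Z-H\in C$ for all $H\ge0$;

(b) if $H_n\searrow0$, then $Z+H_n\in C$ for large $n$.

These three properties pass to sums of sets (for (a) and (b), perturb one summand), so by (1) they also hold for $\pi^\nabla$. By (b), $Z+\varepsilon\in C$ for some constant $\varepsilon>0$. By (a), $C$ then contains the ball of radius $\varepsilon$ around $Z$. So $C$ is norm-open.

Now let $C=\{f<f(Y)\}$. If $C$ is empty, take $Q=P$. Otherwise, separation (Theorem 8) gives a norm-continuous linear functional $\ell$ with $\ell<\ell(Y)$ on $C$. Fix $Z\in C$, put $d=\ell(Y-Z)>0$, and let $k>0$ be arbitrary.

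For $H\ge0$, property (a) applied to $kH$ gives $\ell(H)>-d/k$. Hence $\ell$ is positive. For events $B_n\searrow\emptyset$, property (b) applied to $k1_{B_n}$ gives $\ell(1_{B_n})<d/k$ for large $n$. Hence $\ell(1_{B_n})\to0$.

Thus $B\mapsto\ell(1_B)$ is a finite countably additive measure that vanishes on $P$-null sets. It represents $\ell$ because simple functions are norm-dense, and it is nonzero because $d>0$. Its normalization $Q$ satisfies (2).

Finally, by (2), every $Z$ with $E_Q[Z]=E_Q[Y]$ has $f(Z)\ge f(Y)$. So $R_f(E_Q[Y],Q)=f(Y)$. $\square$

## 4 Pareto optimal allocations and exactness for quasiconvex risk measures

**Definition 2** For an aggregate risk $X\in L^\infty$, let $A(X)$ be the set of pairs $(\xi_1,\xi_2)\in L^\infty\times L^\infty$ with $\xi_1+\xi_2=X$. Such a pair is

(a) *weakly Pareto optimal* if no $(\eta_1,\eta_2)\in A(X)$ has $\pi_i(\eta_i)<\pi_i(\xi_i)$ for both $i=1,2$;

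(b) *exact* if $\pi^\nabla(X)=\pi_1(\xi_1)\vee\pi_2(\xi_2)$.

**Theorem 3** (cf. Theorem 7 of [11]) *Let $\pi_1,\pi_2$ satisfy $(A\pi)$, let $X\in L^\infty$ and let $(\xi_1,\xi_2)\in A(X)$. Choose any dual optimizers $\bar Q$ for $\pi^\nabla$ at $X$ and $Q_i$ for $\pi_i$ at $\xi_i$ (they exist by Proposition 1), and put $r_i\triangleq R_i(E_{\bar Q}[\xi_i],\bar Q)$.*

*(i) If $(\xi_1,\xi_2)$ is exact, then it is weakly Pareto optimal.*

*(ii) $(\xi_1,\xi_2)$ is exact if and only if both of the following hold:*

- *(ii-r) $R^\nabla(E_{\bar Q}[X],\bar Q)=R_1(E_{Q_1}[\xi_1],Q_1)\vee R_2(E_{Q_2}[\xi_2],Q_2)$;*
- *(ii-p) for $\{i,j\}=\{1,2\}$, we have $\pi_i(\xi_i)=r_i$ if $\pi_i(\xi_i)>\pi_j(\xi_j)$, and also if $\pi_i(\xi_i)=\pi_j(\xi_j)$ and $r_i>r_j$.*

*(iii) If $(\xi_1,\xi_2)$ is exact and, for $i=1,2$, $\xi_i$ is not a local minimizer of $\pi_i$, then $\pi_1(\xi_1)=\pi_2(\xi_2)$ and*

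$$\partial^{GP}\pi_1(\xi_1)\cap\partial^{GP}\pi_2(\xi_2)=\partial^{GP}\pi^\nabla(X)\neq\emptyset.$$

*Remark 4* (a) In [11], item (iii) carries the additional hypothesis that $\pi_1$ and $\pi_2$ are $\sigma(L^\infty,L^1)$-upper semi-continuous.

(b) The statement in [11] prints $X$ instead of $\xi_i$ in the definition of $Q_i$. We follow the definition used in the proof given there.

(c) Our argument for (i) is the one in [11]. For (ii), adding two positions takes the place of the formula for $R^\nabla$ in Theorem 2 of [11], which is modeled on [17].

*Proof of Theorem 3* Put

$$m\triangleq\pi_1(\xi_1)\vee\pi_2(\xi_2),\qquad C_i\triangleq\{\pi_i<m\}-\xi_i .$$

By (1),

$$C_1+C_2=\{\pi^\nabla<m\}-X.\tag{3}$$

Since $\pi^\nabla(X)\le m$ always holds, exactness means that $0\notin C_1+C_2$.

(i) If $(\eta_1,\eta_2)\in A(X)$ strictly improves both risks, then the elements $\eta_i-\xi_i\in C_i$ add up to $0$. So $(\xi_1,\xi_2)$ is not exact.

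(ii) By the choice of $\bar Q,Q_1,Q_2$, condition (ii-r) reads $\pi^\nabla(X)=m$, which is exactness. It remains to derive (ii-p) from it.

We have $r_i\le\pi_i(\xi_i)\le m$. If both $r_1<m$ and $r_2<m$, then by the definition of $R_i$ each $C_i$ contains an element of $\bar Q$-mean zero. So does $C_1+C_2$, and (3) gives $R^\nabla(E_{\bar Q}[X],\bar Q)<m$, contradicting (ii-r). Hence $r_1\vee r_2=m$. Either premise in (ii-p) forces $r_j<m$. Therefore $r_i=m$, and so $r_i=\pi_i(\xi_i)$.

(iii) For $D\subseteq L^\infty$, let $D^-$ be the set of $W\in L^1$ with $E[WH]<0$ for all $H\in D$. Since $\xi_i$ is not a local minimizer and $\pi_i(\xi_i)\le m$, the origin lies in the $\sigma(L^\infty,L^1)$-closure of $C_i$. We claim that

$$(C_1+C_2)^-=C_1^-\cap C_2^-.\tag{4}$$

The inclusion $\supseteq$ is obvious. Conversely, suppose that $\ell=E[W\,\cdot\,]$ is strictly negative on the nonempty set $C_1+C_2$. Fixing $H_1\in C_1$ and letting $H_2\to0$ along a net in $C_2$, we get $\ell(H_1)\le0$. Since $\ell\ne0$ and $C_1$ is norm-open, $\ell(C_1)$ is open in $\mathbb R$, so in fact $\ell<0$ on $C_1$. By symmetry $\ell<0$ on $C_2$, which proves (4).

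By exactness and (3), the left side of (4) is $\partial^{GP}\pi^\nabla(X)$, which is nonempty by Proposition 1. Thus $C_i^-\neq\emptyset$, and so $0\notin C_i$. This says that $\pi_i(\xi_i)=m$ for $i=1,2$. Consequently $C_i^-=\partial^{GP}\pi_i(\xi_i)$, and (4) is the required formula. $\square$

### 4.1 Examples

The first example shows that removing upper semi-continuity enlarges the scope of item (iii). The second shows that the condition on local minimizers cannot be omitted.

*Example 5* Suppose that $\Omega$ carries independent symmetric signs $\varepsilon_1,\varepsilon_2,\dots$, and let $\pi_1(Y)=\pi_2(Y)=\log E[e^Y]$. This functional satisfies $(A\pi)$. It has no local minimizers, because $\pi_i(Y-c)=\pi_i(Y)-c$. By quasiconvexity, $(X/2,X/2)$ is exact for every $X$, so Theorem 3(iii) applies.

However, $\varepsilon_n\to0$ in $\sigma(L^\infty,L^1)$, while $\pi_i(\varepsilon_n)=\log\cosh1>0=\pi_i(0)$. The upper semi-continuity required in [11] therefore fails.

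*Example 6* Let $\pi_1(Y)=E[Y]$ and $\pi_2\equiv0$. Then $\pi^\nabla\equiv0$, and $(-1,1)\in A(0)$ is exact. Here $\partial^{GP}\pi^\nabla(0)=L^1$, whereas $0\notin\partial^{GP}\pi_1(-1)$. So the formula in (iii) fails.

### 4.2 Exactness and common subgradients

The same sets give a converse. Its first assertion is Theorem 13 of [11], without the radial continuity and Lipschitz conditions imposed there.

**Corollary 7** *Let $\pi_1,\pi_2$ satisfy $(A\pi)$ and let $(\xi_1,\xi_2)\in A(X)$. If*

$$\pi_1(\xi_1)=\pi_2(\xi_2)\qquad\text{and}\qquad\partial^{GP}\pi_1(\xi_1)\cap\partial^{GP}\pi_2(\xi_2)\ne\emptyset,$$

*then $(\xi_1,\xi_2)$ is exact. If neither $\xi_i$ is a local minimizer of the corresponding $\pi_i$, these two conditions are also necessary for exactness.*

*Proof* The two conditions give $C_1^-\cap C_2^-\neq\emptyset$. Some linear functional is then strictly negative on $C_1+C_2$, so $0\notin C_1+C_2$. Necessity is Theorem 3(iii). $\square$

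## 5 Appendix

We used the following form of the Hahn-Banach theorem.

**Theorem 8** (see Theorem 3.4(a) of Rudin [16]) *Let $C$ be a nonempty open convex subset of a real normed space and let $Y\notin C$. Then there is a continuous linear functional $\ell$ such that $\ell(Z)<\ell(Y)$ for all $Z\in C$.*

*Remark 9* Theorem 3(iii) remains true if local minimizers are understood in the norm topology, or if subgradients are taken in the norm dual of $L^\infty$.

Indeed, a point that is not a local minimizer for the norm is not one for $\sigma(L^\infty,L^1)$ either, so our hypothesis is the weaker of the two. Moreover, the three strict level sets involved in (iii) are nonempty. The proof of Proposition 1 then shows that every norm-continuous subgradient is a positive multiple of some $E_Q$ with $Q\in\mathcal M_1$. The three subdifferentials are therefore the same for both duals.
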